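# A Growth Trichotomy for POMDPs with Neural Perception Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Planning for an agent that sees a continuous environment through a neural classifier rests on two finite representations: polyhedral regions for values and particles for beliefs. Yan et al. developed both for neuro-symbolic POMDPs (NS-POMDPs). In this paper, we ask which property of the dynamics decides how large these representations must be.

We answer the question for invertible piecewise affine dynamics, in terms of the group generated by the affine pieces. As a function of the effective horizon $H=1/(1-\beta)$, the worst-case numbers of regions and particles are both polynomial, both stretched exponential, or both at least exponential. We characterise each case algebraically. There are two gaps: no group has growth between polynomial and $\exp(c\sqrt H)$, and none between $\exp(H^{1-c})$ and exponential. We also identify the groups for which $O(\varepsilon^{-2})$ particles suffice at every discount factor. The case studies of Yan et al. are polynomial, whereas a car that can turn through $\arctan(4/3)$ lies in the middle class.

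**Keywords:** Neuro-symbolic systems, continuous-state POMDPs, α-functions, particle-based beliefs, growth of groups

## 1. Introduction

Autonomous systems often pair a neural classifier, which turns sensor data into a symbolic percept, with a controller that acts on the percept. *Neuro-symbolic POMDPs*, introduced by Yan, Santos, Norman, Parker and Kwiatkowska [1], model this arrangement. They can be solved without discretising the environment. Values are represented by piecewise constant α-functions over polyhedral regions, and beliefs by particles or weighted regions.

Finite representations can still be large. Every backup subdivides regions, and one parking instance in [1] produces more than 1.4 million of them. Particles have a related weakness: an agent that can work out *which particle it is* obtains a value that the true belief does not allow. Direct counting bounds both costs only exponentially in the horizon.

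The case studies of [1] move the state by translations and shears. This suggests a question: **for which kinds of motion are regions and particles cheap, whatever the perception network?** Two natural guesses are wrong. Absence of expansion is not enough, since rigid motions of the plane can force superpolynomial size. Nor do exponentially many distinct compositions force exponential size, since rigid motions never do.

Both costs turn out to be governed by one quantity, the number of initial states that an agent can tell apart in $T$ steps. We determine its possible growth types.

**Contributions.**

1. We divide all finitely generated groups of affine maps into three algebraic types, and prove that this quantity has polynomial, stretched exponential or exponential worst-case growth accordingly. No arithmetic assumption is made on the coefficients.
2. We transfer the trichotomy to regions and particles. The upper bounds allow probabilistic transitions and any ReLU perception. The lower bounds are independent of the solution algorithm.
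3. We characterise the groups for which particles converge at the Monte Carlo rate for every discount factor.
4. We classify the case studies of [1], and give a steering example with complexity $\exp(H^{1/2+o(1)})$.

**Structure of the paper.** Section 2 gives background and Section 3 defines the three types. Section 4 bounds the number of distinguishable states, and Section 5 derives the main theorem. Section 6 treats case studies, Section 7 discusses related work and Section 8 concludes. Most proofs are in the appendices.

## 2. Background

**Notation.** The Euclidean norm is $|\cdot|$. A *face* of a finite family of affine functions on $\mathbb R^d$ is a nonempty set of all points sharing a sign vector, with signs in $\{-,0,+\}$. Faces are convex, and $s$ functions have at most $(2s+1)^d$ faces.

We identify $x\in\mathbb R^d$ with $(x,1)\in X=\mathbb R^D$, where $D=d+1$. Affine functions then become linear, and the group $\mathrm{Aff}(d)$ of invertible affine maps becomes a subgroup of $\mathrm{GL}(X)$. Unless stated otherwise, constants $c,C>0$ and implied constants depend only on the model, or on the sets $\Sigma,\Lambda$ below.

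**NS-POMDPs.** As in [1], an agent state $s_A=(\mathit{loc},\mathit{per})$ consists of a local state and a percept, both from finite sets. The environment state is $x\in S_E\subseteq\mathbb R^d$. An action $a$, from a finite set, earns reward $R_a(s_A,x)\in[-1,1]$. The next local state $\mathit{loc}'$ is drawn from $\delta_A(s_A,a)$. The environment moves to $x'=\delta_E^i(x,a)$ with probability $\mu_i$, for finitely many $i$. The next percept is $\mathit{obs}_A(\mathit{loc}',x')$. Strategies observe only agent states.

A belief $b$ consists of an agent state and a distribution on the set $S_E^{s_A}$ of environment states compatible with it. Let $\alpha_\sigma(s_A,x)$ be the expected $\beta$-discounted reward of strategy $\sigma$. The value is $V^\star(b)=\sup_\sigma\langle\alpha_\sigma,b\rangle$, where the brackets denote integration.

**Groups.** Generating sets $\Sigma$ are finite, closed under inverses and contain the identity. We write $B_T=\Sigma^T$. A group is *virtually nilpotent* if it has a nilpotent subgroup of finite index. We use the following theorem of Tits, Milnor and Wolf [4, 5, 6]. For a finitely generated subgroup of $\mathrm{GL}(X)$, we have $|B_T|=T^{O(1)}$ if it is virtually nilpotent, and $|B_T|\ge e^{cT}$ otherwise.

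## 3. Motion Groups

We work with the polyhedral setting implemented in [1]. We also require invertibility, as [1] does for region-based beliefs.

**Assumption 1 (Polyhedral models).** There is a finite set $\Lambda$ of affine functions such that $S_E$ is a union of faces of $\Lambda$. On each of these faces, every $\mathit{obs}_A(\mathit{loc},\cdot)$ and $R_a(s_A,\cdot)$ is constant, and every $\delta_E^i(\cdot,a)$ is given by a specified element of $\mathrm{Aff}(d)$.

Every ReLU classifier meets the condition on perception. The specified affine maps generate the *motion group* of the model.

For $g\in\mathrm{GL}(X)$ and $\rho>0$, let $E_\rho(g)\subseteq X$ be the real subspace given by the generalised eigenspaces of $g$ with eigenvalues of modulus $\rho$.

**Definition 1 (Types).** A finitely generated group $G\le\mathrm{Aff}(d)$ is *neutral* if it has a finite-index subgroup $G_0$ such that $E_\rho(g)$ is $G_0$-invariant for all $g\in G_0$ and all $\rho$. It has

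- *type I* if it is virtually nilpotent;
- *type II* if it is neutral but not virtually nilpotent;
- *type III* if it is not neutral.

Theorem 1 will show that these cases are mutually exclusive.

**Example 1.** If all eigenvalues of all elements have modulus one, the group is neutral. This covers groups of rigid motions and groups of unitriangular matrices. Neutral groups may also expand: rigid motions of $(x_1,x_2)$ can be combined with $x_3\mapsto2x_3$. The group generated by $x\mapsto x+1$ and $x\mapsto2x$ has type III, because every nonzero power of the first map moves the fixed point of the second. ∎

**Definition 2 (Region complexity).** $\mathrm{Reg}(\beta,\varepsilon)$ is the least $R$ for which there is a finite set $\Gamma$ of functions with two properties:

- $|\max_{\alpha\in\Gamma}\langle\alpha,b\rangle-V^\star(b)|\le\varepsilon$ for every belief $b$;
- each $\alpha(s_A,\cdot)$ is constant on the members of a partition of $S_E^{s_A}$ into at most $R$ convex regions.

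**Definition 3 (Particle complexity).** Let $b_n$ be the empirical belief of $n$ independent samples from $b$. Then $\mathrm{Par}(\beta,\varepsilon)$ is the least $n_0\geq1$ such that $\mathbb E|V^\star(b_n)-V^\star(b)|\le\varepsilon$ for all $b$ and all $n\ge n_0$.

## 4. Growth of Resolution

We first set rewards and probabilities aside, and measure how much an agent can learn.

**Definition 4 (Resolution).** Fix $\Sigma$ and $\Lambda$. A *probe* is a map $\tau$ from sequences of sign vectors to $\Sigma$. From $x_0\in\mathbb R^d$ it generates
$$o_t=(\operatorname{sign}\lambda(x_t))_{\lambda\in\Lambda},\qquad x_{t+1}=\tau(o_0,\dots,o_t)\,x_t .$$
Its *$T$-cells* are the classes of initial states with the same history $(o_0,\dots,o_{T-1})$. The *resolution* $N(T)$ is the largest number of $T$-cells of any probe.

Clearly $N$ is nondecreasing and $N(T)\le3^{|\Lambda|T}$.

**Theorem 1 (Growth of resolution).** *Let $\Sigma$ generate $G\le\mathrm{Aff}(d)$.*

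1. *If $G$ is virtually nilpotent, then $N(T)=T^{O(1)}$ for every $\Lambda$.*
2. *If $G$ is not virtually nilpotent, then $N(T)\ge\exp(\Omega(\sqrt T))$ for $\Lambda=\{x_i,\ x_i-1:1\le i\le d\}$.*
3. *If $G$ is neutral, then for every $\Lambda$ there is $c>0$ with $N(T)\le\exp(O(T^{1-c}))$.*
4. *If $G$ is not neutral, then $N(T)\ge\exp(\Omega(T))$ for some $\Lambda$.*

Item 2 is a binary search in which the agent returns to its starting position after each comparison. Item 4 uses expansion to avoid the return trips. Item 3, the hardest part, shows that neutral groups permit no such shortcut. Its proof encodes a whole history by the few times at which a suitable predictor needs correcting.

## 5. Regions and Particles

For a model satisfying Assumption 1, let $\Sigma$ consist of its affine pieces, their inverses and the identity. Throughout, $0<\varepsilon\le1/8$.

**Lemma 1 (Upper bounds).** *For every belief $b$,*
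$$\mathbb E\sup_\sigma|\langle\alpha_\sigma,b_n-b\rangle|\le\sum_{t\ge1}\beta^{t-1}\min\Big\{2,\ C\sqrt{tN(t)/n}\Big\}.\tag{1}$$
*Moreover, for $T=\lceil H\log(8H/\varepsilon)\rceil$,*
$$\mathrm{Par}\le\frac{CH^2TN(T)}{\varepsilon^2},\qquad \mathrm{Reg}\le\min\Big\{2|\Lambda||B_T|+1,\ \frac{CH^2T^2N(T)}{\varepsilon^2}\Big\}^d .$$

For the converse we add one static, unobserved coordinate, which does not change the type of the group.

**Definition 5 (Guessing model).** The *guessing model* of $(\Sigma,\Lambda)$ has environment states $(x,\theta)\in\mathbb R^d\times\{-1,1\}$. The percept is the sign vector of $\Lambda$ at $x$. Action $g\in\Sigma$ moves $x$ to $gx$ and earns nothing. Action $\mathit{guess}_u$, for $u=\pm1$, earns $u\theta$ and enters an absorbing local state in which all rewards are zero.

This model is deterministic. Its perception is a linear classifier: class $o$ has score $\sum_\lambda o_\lambda\lambda(x)$, and ties go to the class with most zeros.

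**Lemma 2 (Lower bounds).** *In the guessing model, if $T\geq1$ and $\beta^T\ge4\varepsilon$, then*
$$\mathrm{Par}\ge cN(T),\qquad \mathrm{Reg}\ge c\,\varepsilon\sqrt{N(T)/\log(2N(T))}.$$
*Furthermore, suppose an algorithm sees only $n$ independent samples of the initial belief and, for every belief, returns a strategy with expected loss at most $\varepsilon$. Then $n\ge c\,\varepsilon N(T)$.*

**Theorem 2 (Trichotomy).** *Let $G\le\mathrm{Aff}(d)$ be finitely generated and fix $\varepsilon$. As $H\to\infty$, both $\mathrm{Reg}(\beta,\varepsilon)$ and $\mathrm{Par}(\beta,\varepsilon)$ obey the following bounds, whose constants may depend on $\varepsilon$.*

| Type of $G$ | Upper bound, for every model with motion group $G$ | Lower bound, for some guessing model of $G$ |
|---|---|---|
| I | $H^{O(1)}$ | |
| II | $\exp(O(H^{1-c}))$ for some $c>0$ | $\exp(\Omega(\sqrt H))$ |
| III | $\exp(O(H\log H))$ | $\exp(\Omega(H))$ |

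*Proof.* In Lemma 1 we have $T=O(H\log H)$. The upper bounds follow from Theorem 1(1), Theorem 1(3) and $N(T)\le3^{|\Lambda|T}$. For the lower bounds take $T=\lfloor H/2\rfloor$, so that $\beta^T\ge1-T/H\ge4\varepsilon$. Then apply Lemma 2 with Theorem 1(2) and 1(4). ∎

Neutrality also decides the behaviour at a fixed discount factor.

**Corollary 1 (Accuracy).** *If the motion group is neutral, then for every fixed $\beta$, as $\varepsilon\to0$,*
$$\mathrm{Par}=O(\varepsilon^{-2}),\qquad\mathrm{Reg}\le\varepsilon^{-2d-o(1)}.$$
*For type I, $\mathrm{Reg}=(\log(1/\varepsilon))^{O(1)}$. If $G$ is not neutral, some guessing model of $G$ has $\mathrm{Par},\mathrm{Reg}\ge\varepsilon^{-cH}$ for all large $H$ and all $\varepsilon\le1/8$.*

*Proof.* For neutral groups the series $\sum_t\beta^{t-1}\sqrt{tN(t)}$ converges, so (1) is $O(n^{-1/2})$. The bounds on regions follow from Lemma 1 with $T=O(\log(1/\varepsilon))$. For the last claim use Lemma 2 with $T=\lfloor(H-1)\log(1/(4\varepsilon))\rfloor$. This is allowed because $\log(1/\beta)\le1/(H-1)$. ∎

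**Remark 1.** The lower bounds are worst-case statements about a group. The guessing model has an unbounded environment and can undo its moves. A particular model with the same group may be easier.

## 6. Case Studies

**Car parking.** The affine pieces of the parking models in [1] are translations, including the identity for a blocked move. The motion group is abelian, so it has type I.

**VCAS.** In the collision avoidance model of [1], acceleration $a$ acts by
$$(h,\dot h_A,t)\mapsto(h-\dot h_A+30-a/2,\ \dot h_A+a,\ t-1),$$
or by the identity at the boundary. These maps are upper unitriangular in the coordinates $(h,\dot h_A,t,1)$, so they generate a nilpotent group. Both case studies therefore have polynomial complexity, for any ReLU networks and any polyhedral rewards.

**Steering.** Let $z\in\mathbb C$ be the position of a landmark in a car's frame. The car can move, replacing $z$ by $z\pm1$ or $z\pm i$, or turn, replacing $z$ by $\zeta^{\pm1}z$. For right-angle turns the group has type I. Another angle changes the answer, although all regions remain polygons.

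**Lemma 3 (Steering).** *Let $\zeta=(3+4i)/5$.*

1. *For every $\Lambda$ with rational coefficients, $N(T)\le\exp(O(\sqrt{T\log T}))$.*
2. *Restrict the guessing model with $\Lambda=\{\operatorname{Re}z\}$ to the lot $[-10,10]^2$, blocking moves that leave it. Let $b$ be uniform on $(0,1]^2\times\{\pm1\}$. Then $V^\star(b)=0$, but $\mathbb EV^\star(b_n)\ge1/4$ for large $H$ and all $n\le\exp(c\sqrt H)$.*

This group is neutral, and by item 2 it has type II. Its worst-case complexity over rational models is $\exp(H^{1/2+o(1)})$. For particles, the lower bound already appears with one neuron, a bounded lot and a fixed uniform belief.

## 7. Related work

α-functions for continuous-state POMDPs are due to Porta et al. [2], and dynamically refined partitions for continuous MDPs to Feng et al. [3]. Yan et al. [1] prove that piecewise constant α-functions are closed under backups, and count the α-functions produced by value iteration. They do not bound the number of regions within one α-function, or the number of particles.

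Kearns, Mansour and Ng [14] and Ng and Jordan [15] bound sample sizes by the capacity of a policy class. We borrow from [15] the device of fixing all random seeds. Lim et al. [13] give guarantees for particle beliefs under a bounded Rényi divergence condition. Our results instead characterise the dynamics for which the class of *all* strategies is small.

The closest results on cell counts concern a single piecewise affine map. Buzzi [10] proved that piecewise isometries have zero entropy. Kruglikov and Rypdal [11] extended this to conformal non-expanding maps, and bounded entropy using angular expansion. Scheglov [19] obtained an explicit subexponential bound for typical triangular billiards. Theorem 1 allows feedback and anisotropic expansion, gives rates, and has converses. The use of feedback to extract information from quantised outputs goes back to Delchamps [12].

Sonoda et al. [16] use nilpotency and ping-pong as sufficient conditions for slow and fast growth of covering numbers of deep networks. That work counts compositions of maps. Type II shows that the number of compositions does not determine what one adaptive agent can distinguish.

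Neutrality is modelled on the type R condition of Guivarc'h [8] and Jenkins [9]. Our proofs use the ping-pong method [4], the structure of distal linear groups [7], Rockafellar's conformal decomposition [17], Maurey's sampling argument, and the encoding of a sequence by a predictor's mistakes [18].

## 8. Conclusions

The motion group of an NS-POMDP determines the worst-case growth type of both its α-functions and its particle sets, and exactly three types occur. The results concern representation size, not running time. We have not found the exact exponent for each type II group. Non-invertible pieces, such as resets, would require a classification of semigroups, which remains open.

## Appendix A. Proofs from Section 4

### A.1. Theorem 1, items 1 and 2

Write $\Lambda B_T=\{\lambda g:\lambda\in\Lambda,\ g\in B_T\}$. Every $T$-cell is a union of faces of this family. Hence $N(T)\le(2|\Lambda||B_T|+1)^d$, which gives item 1.

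For item 2, a nonconstant affine function is determined by its level sets at $0$ and $1$. So $g$ is determined by the $2d$ hyperplanes $\{\lambda g=0\}$. Since $|B_\ell|\ge e^{c\ell}$, the family $\Lambda B_\ell$ defines at least $2^k$ distinct hyperplanes, with $k=\Omega(\ell)$. A generic line crosses them at distinct points.

A probe can read the sign of any $\lambda g(x_0)$ in $2\ell$ steps, by applying a word for $g$ and then undoing it. Binary search therefore distinguishes $2^k$ intervals of the line in $2\ell k$ steps. Thus $N(2\ell k+1)\ge2^k$, and item 2 follows. ∎

### A.2. Theorem 1, item 4

*Subspaces.* Let $G_0$ be the identity component of $G$ in the Zariski topology. It has finite index, and its nonempty open subsets are dense. As $G$ is not neutral, some $E_\rho(g)$ with $g\in G_0$ is not $G_0$-invariant. This subspace is the intersection of $\bigoplus_{r\ge\rho}E_r(g)$ and $\bigoplus_{r\le\rho}E_r(g)$. Replacing $(g,\rho)$ by $(g^{-1},1/\rho)$ if necessary, we may assume that $E=\bigoplus_{r\ge\rho}E_r(g)$ is not invariant. Put $F=\bigoplus_{r<\rho}E_r(g)$.

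Pass to the quotient of $X$ by the invariant subspace $\bigcap_{h\in G_0}hE$, keeping the names $E$ and $F$. Both are nonzero, they are complementary, and now $\bigcap_hhE=0$.

The condition $hE\cap F=0$ defines a dense open subset of $G_0$. For fixed $u$, the condition $u\in hE$ is closed. Hence there are $h_1,\dots,h_k\in G_0$ such that the spaces $L_i=h_iE$ satisfy
$$L_i\cap F=0,\qquad \textstyle\bigcap_iL_i=0 .$$

*Cones.* For $\gamma\in(0,1)$ define
$$C_F=\{x:\operatorname{dist}(x,F)\le\gamma|x|\},\qquad C_i=\{x:\operatorname{dist}(x,L_i)\le\gamma^2|x|/8\}.$$
By compactness, we can fix $\gamma$ so that every unit vector has distance at least $\gamma$ from some $L_i$, and every unit vector in $C_F$ has distance at least $\gamma$ from every $L_i$.

Powers of $g$ attract any closed cone meeting $F$ only at $0$ uniformly towards $E$. The same holds for $g^{-1}$ with $E$ and $F$ exchanged. So, for large $m$, the elements $a_i=h_ig^m$ satisfy
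$$a_iC_j\subseteq C_i,\qquad a_i^{-1}C_F\subseteq C_F\qquad\text{for all }i,j.\tag{2}$$

Call a subspace $Y$ *admissible* if $\dim Y=\dim F+1$ and $Y$ contains a subspace $Y'\subseteq C_F$ of dimension $\dim F$. Such spaces exist, and by (2) each $a_i^{-1}$ preserves admissibility.

For admissible $Y$, the intersection $Y\cap L_1$ is a line. Let $u$ be a unit vector on it, and choose $j(Y)$ with $\operatorname{dist}(u,L_{j(Y)})\ge\gamma$. A unit vector $x\in Y\cap C_1$ has the form $ru+y$ with $y\in Y'$, and
$$\gamma|y|\le\operatorname{dist}(y,L_1)=\operatorname{dist}(x,L_1)\le\gamma^2/8 .$$
So $x$ is within $\gamma/4$ of $\pm u$. It therefore has distance at least $\gamma/2$ from every unit vector in $C_{j(Y)}$.

Distinct unit vectors $x,x'$ receive strictly opposite signs under $\langle x-x',\cdot\rangle$. By compactness, a finite set $\Lambda$ of linear functions separates in this way all pairs of unit vectors at distance at least $\gamma/2$.

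*The probe.* Build a binary tree of depth $n$ whose root carries an admissible space. A node carrying $Y$ has children labelled $i\in\{1,j(Y)\}$, which carry $a_i^{-1}Y$.

For a leaf with labels $i_1,\dots,i_n$, choose a nonzero $z$ in the intersection of its space with $L_1$, and set $x=a_{i_1}\cdots a_{i_n}z$. For $p<n$, the vector $a_{i_p}^{-1}\cdots a_{i_1}^{-1}x$ lies in the space at depth $p$, and by (2) it lies in $C_{i_{p+1}}$. Consequently, at the node where two leaves diverge, some $\lambda\in\Lambda$ gives their current vectors strictly opposite signs.

Lift $\Lambda$ and the $2^n$ vectors to $X$. The strict inequalities survive a small perturbation making all last coordinates nonzero. After negating all the vectors if necessary, at least half have positive last coordinate. Rescale these to points of $\mathbb R^d$.

On these points, a probe can read off the next label $i$ and then apply $a_i^{-1}$, written as a word of a fixed length $\ell$. Hence $N(\ell n)\ge2^{n-1}$. ∎

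### A.3. Theorem 1, item 3

We bound the number of histories over all initial vectors in $X$, for $T\geq2$.

*Normal form.* Let $G_0$ be as in Definition 1, and let $U\ni1$ be a set of left coset representatives. Write the product of a probe's first $t$ moves as $u_tg_t$, with $u_t\in U$ and $g_t\in G_0$. Then $g_{t+1}g_t^{-1}\in\Sigma'=G_0\cap U^{-1}\Sigma U$. So a probe for $(\Sigma',\Lambda U)$ can simulate the given probe, and we may assume $G=G_0$.

Decompose $X=X_1\oplus\dots\oplus X_q$ into indecomposable invariant subspaces. Each $X_j$ is the direct sum of the invariant spaces $X_j\cap E_\rho(g)$. Hence all eigenvalues of $g$ on $X_j$ have one modulus,
$$\chi_j(g)=|\det(g|_{X_j})|^{1/\dim X_j},$$
and $\chi_j$ is a homomorphism.

Choose coordinates in which each $X_j$ is a coordinate subspace. Write $x^j$ for the component of $x$ in $X_j$, and $p_Jx=\sum_{j\in J}x^j$. The projections $p_J$ commute with $G$.

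The first lemma is essentially due to Conze and Guivarc'h [7].

**Lemma 4 (Distortion).** *For $g\in B_T$, we have $T^{-C}|x^j|\le|(gx)^j|/\chi_j(g)\le T^C|x^j|$.*

*Proof.* The maps $g|_{X_j}/\chi_j(g)$ form a group whose eigenvalues all have modulus one. Consider the real algebra it spans on a composition factor. The radical of the trace form is an ideal of nilpotent elements, so it is zero by irreducibility. Group elements have bounded trace pairings with a basis chosen from the group. The group is thus bounded on the factor, and orthogonal for some inner product.

So, in a suitable basis, each generator is an orthogonal block diagonal matrix plus a strictly block triangular one. On expanding a product of $T$ generators, the nonzero terms have fewer than $D$ strictly triangular factors. The product has norm $O(T^{D-1})$, and so does its inverse. ∎

The *scale* of a real number $r$ is $\lfloor\log_2|r|\rfloor$, with value $-\infty$ at zero. Let $\xi\in\mathbb R^k$ list all entries of $\Sigma$ and $\Lambda$. A number is *$\ell$-simple* if it equals $P(\xi)$ for an integer polynomial $P$ of degree at most $\ell$ whose coefficients are bounded by $2^\ell$. Such numbers may be arbitrarily small, but they occupy few scales.

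**Lemma 5 (Few scales).** *For $\ell\geq2$, the $\ell$-simple numbers have $\ell^{O(1)}$ distinct scales.*

*Proof.* There are $n\le(\ell+1)^k$ monomials. By Cramer's rule, any $n+1$ of the polynomials satisfy a nontrivial integer relation with coefficients bounded by $A=n!\,2^{\ell n}$.

There cannot be $n+1$ nonzero values with each exceeding the next in absolute value by a factor greater than $nA$. Otherwise the first term with nonzero coefficient would dominate the relation. Choosing greedily from the top, we cover the nonzero absolute values by $n$ intervals $[r/(nA),r]$. Each contains $O(\log(nA))$ scales. ∎

Let $\Psi_\ell$ consist of the coordinate functions and all $\lambda gp_J$ with $\lambda\in\Lambda$ and $g\in B_\ell$. Every $w\in X$ has a *conformal decomposition*
$$w=\textstyle\sum_i\gamma_ie_i\qquad(\text{at most }D\text{ terms},\ \gamma_i>0),\tag{3}$$
in which, for every $\psi\in\Psi_\ell$, each $\psi(e_i)$ is zero or has the sign of $\psi(w)$. Indeed, these sign conditions define a pointed polyhedral cone containing $w$, and Carathéodory's theorem applies to its extreme rays.

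Each extreme ray is cut out by $D-1$ independent members of $\Psi_\ell$. We take the coordinates of $e_i$ to be their signed minors. Then all the numbers $\psi(e_i)$ are $O(\ell)$-simple.

A *path* is a sequence with $g_0=1$ and $g_{t+1}\in\Sigma g_t$. Fix a path and $\lambda\in\Lambda$, and put $\varphi_t=\lambda g_t$. A vector $x$ is *steady* on a set $I$ of times if one of the following holds:

- $\varphi_t(x)=0$ for all $t\in I$;
- for some $j$ with $x^j\ne0$, the numbers $\varphi_t(x)/\chi_j(g_t)$, $t\in I$, share one finite scale.

**Lemma 6 (Steady classes).** *For each $m$ there is $c\in(0,1)$ with the following property. Given any path and any $m$ vectors, the times $0,\dots,T-1$ can be partitioned into $O(T^{1-c})$ classes, on each of which all the vectors are steady. The implied constant does not depend on the path or the vectors.*

*Proof.* First split the times into at most $2^m$ sets according to which vectors $\varphi_t$ annihilates. On each set, discard those vectors.

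A *proxy* for $x$ on $I$ is a pair $(y,Z)$, where $y\neq0$ is a vector and $Z\perp y$ is a subspace, both in $\bigoplus_{j:x^j\ne0}X_j$. With $r=\dim Z$, we require for all $t\in I$ and $z\in Z$ that
$$(2D)^{-r}|\varphi_t(x)|\le|\varphi_t(y)|\le2^r|\varphi_t(x)|,\qquad|\varphi_t(z)|\le|z|\,\frac{|\varphi_t(y)|}{|y|}.$$
The pair $(x,0)$ is a proxy, and always $r<D$.

Suppose $I$ lies in an interval of length at most $L$, where $2\le L\le T$, and each vector has a proxy on $I$. Cut the interval into windows of length $\ell$, where $2\le\ell\le L$. The last window may be shorter.

Consider one proxy $(y,Z)$ and a window starting at time $s$. Applying (3) to $g_sy$ writes $y$ as a sum of at most $D$ *pieces* $y'=\gamma g_s^{-1}e$. Since $\Psi_\ell$ contains the coordinate functions,
$$|(g_sy')^j|\le|(g_sy)^j|\quad\text{for all }j.\tag{4}$$
In particular, $y'^j=0$ whenever $x^j=0$. For $t\in I$ in the window, $h=g_tg_s^{-1}$ lies in $B_\ell$. By conformality we can assign to $t$ a piece with
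$$|\varphi_t(y)|/D\le|\varphi_t(y')|\le|\varphi_t(y)|.$$
Call the piece *short* if $|y'|\le|y|/(4D)$, and *long* otherwise.

*Short pieces give a better proxy.* Let $Z'=Z\oplus\mathbb Ry$, and let $y''$ be the component of $y'$ orthogonal to $Z'$. Every $z\in Z'$ satisfies $|\varphi_t(z)|\le2|z||\varphi_t(y)|/|y|$. Hence $|\varphi_t(y''-y')|\le|\varphi_t(y)|/(2D)$. At the times assigned to $y'$, it follows that $y''\neq0$ and
$$\frac{|\varphi_t(y)|}{2D}\le|\varphi_t(y'')|\le2|\varphi_t(y)|,\qquad\frac{|\varphi_t(y'')|}{|y''|}\ge2\,\frac{|\varphi_t(y)|}{|y|}.$$
So $(y'',Z')$ is a proxy on those times, with $r$ increased by one.

*Long pieces give few scales.* Write $\approx$ for equality up to a factor $T^{O(1)}$, and choose $j$ maximising $|y'^j|$. Then $x^j\ne0$. By longness, (4) and Lemma 4,
$$|y|\approx|y'^j|\approx\gamma|e^j|/\chi_j(g_s).$$
Since $\varphi_t(y')=\gamma\lambda(he)$, we obtain
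$$\frac{|\varphi_t(x)|}{\chi_j(g_t)}\approx|y|\,\frac{|\lambda(he)|}{|e^j|\,\chi_j(h)}.$$
By Lemma 5, $\lambda(he)$ and $|e^j|$ have $\ell^{O(1)}$ possible scales, and $\chi_j(h)$ has $O(\ell)$. Neither these sets of scales nor $|y|$ depend on the window. So, over all windows, the index $j$ and the scale of the left side take at most $C\ell^a\log T$ values, for a constant $a\ge1$.

*Recursion.* Define the *deficiency* to be the sum of $D-1-\dim Z$ over the proxies. Let $f_p(L)$ be the largest number of classes needed when the deficiency is at most $p$, and put $f_{-1}=0$.

The times at which all assigned pieces are long fall into at most $(C\ell^a\log T)^m$ steady classes. Group the other times by their window and by one short piece assigned to them. This gives
$$f_p(L)\le(C\ell^a\log T)^m+mD\lceil L/\ell\rceil f_{p-1}(\ell).$$
Take $\kappa=1/(2am)$ and $\ell=\lceil L^\kappa\rceil$. Induction on $p$ yields $f_p(L)=O(L^{1-\kappa^{p+1}}\log^mT)$. Since $p<mD$, the lemma follows with $L=T$. ∎

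A *test* is a function $\lambda g_tp_J$ with $J\ne\varnothing$. It is *balanced at $x$* if
$$|\lambda g_tp_{J_1}x|\le2|\lambda g_tp_{J_2}x|$$
for every ordered partition of $J$ into two nonempty parts $J_1,J_2$. In the next two lemmas we fix the path, $\lambda$, $J$ and $x$, and write $\psi_t=\lambda g_tp_J$. A time $t$ is *good* if $\psi_t$ is balanced at $x$ and $\psi_t(x)\ne0$. At good times put $v_t=\psi_t/\psi_t(x)$. Let $c$ be the constant of Lemma 6 for $m=2^q$.

**Lemma 7 (Ratios).** *For every $y\in X$, the numbers $v_t(y)$ have $O(L^{1-c})$ scales as $t$ ranges over the good times in an interval of length $L$.*

*Proof.* If the interval starts at $s$, replace $g_t,x,y$ by $g_tg_s^{-1},g_sx,g_sy$. Apply Lemma 6, with $T=L$, to $p_Jy$ and to all $p_{J'}x$ with $\varnothing\ne J'\subseteq J$. Consider the good times in one class. By balance, no $\varphi_t(p_{J'}x)$ vanishes there.

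For each partition $J=J_1\sqcup J_2$, balance and steadiness give $j_1\in J_1$ and $j_2\in J_2$ such that $\chi_{j_1}(g_t)/\chi_{j_2}(g_t)$ varies by a bounded factor. These pairs cross every cut of $J$, so they form a connected graph. Hence all ratios $\chi_j(g_t)/\chi_{j'}(g_t)$ with $j,j'\in J$ vary by a bounded factor. Steadiness of $p_Jx$ and $p_Jy$ now shows that $v_t(y)$ has $O(1)$ scales on the class. ∎

**Lemma 8 (Few new directions).** *Let $I$ be a set of good times in an interval of length $L$. Suppose a subspace $W$ of dimension $k$ contains vectors $z_t$, $t\in I$, with $v_t(z_t)\ne0$ and*
$$|v_s(z_t)|\le4^{-k-1}|v_t(z_t)|\qquad\text{for all }s<t\text{ in }I.$$
*Then $|I|=O(L^{1-c^k})$.*

*Proof.* We use induction on $k$. For $k=0$ the set $I$ is empty. Otherwise fix a basis $y_1,\dots,y_k$ of $W$ and put $\|v\|=\max_i|v(y_i)|$.

Split $I$ into consecutive runs, starting a new run whenever $\|v_t\|$ exceeds twice the norm of the first element of the current run. The first elements have norms of distinct scales. By Lemma 7, there are $n=O(L^{1-c})$ runs.

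Consider a run with first element $u$, and choose a basis vector $y$ with $|u(y)|=\|u\|$. For each later time $t$ in the run, put
$$z_t'=z_t-\frac{u(z_t)}{u(y)}\,y\in W\cap\ker u .$$
Let $\rho=4^{-k-1}$. For every $s$ in the run,
$$|v_s(z_t'-z_t)|\le2|u(z_t)|\le2\rho|v_t(z_t)|.$$
Thus $v_t(z'_t)\neq0$, and the $z_t'$ satisfy the hypothesis with ratio $3\rho/(1-2\rho)\le4\rho$ in dimension $k-1$.

A run spanning $L_i$ time steps therefore has $O(L_i^{1-c^{k-1}})$ elements. Since $\sum_iL_i\le L$, concavity gives
$$|I|=O\big(n^{c^{k-1}}L^{1-c^{k-1}}\big)=O(L^{1-c^k}).\qquad∎$$

*Proof of item 3.* Fix a probe, and put $\delta=1/(q2^{q+1})$ and $\eta=4^{-D-1}\delta$.

Take any vector producing a given history of length $T$. Apply (3) with $\ell=T$ and replace every $\gamma_i$ by $1$. The resulting vector $x$ produces the same history, and all values $\psi(x)$, $\psi\in\Psi_T$, are $O(T)$-simple. By Lemma 5, one fixed list of $T^{O(1)}$ *bins* covers all such values, where a bin is $\{0\}$ or $\pm[r,(1+\eta)r]$.

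We encode the history by a list of *records*. A record is a triple $(t,\lambda,J)$ together with a bin containing $\lambda g_tp_Jx$, where $(g_t)$ is the path that the probe follows from $x$. The current *guess* $\tilde x$ is chosen by a fixed rule among the vectors consistent with the records so far.

For $t=0,\dots,T-1$, proceed as follows. While some test $\psi=\lambda g_tp_J$ is balanced at $x$ and satisfies
$$|\psi(\tilde x-x)|>\delta|\psi(x)|,$$
record it and update the guess. Once recorded, a test satisfies $|\psi(\tilde x-x)|\le\eta|\psi(x)|$ for all later guesses, so it is not recorded again.

*The records determine the history.* An unbalanced test splits into two tests whose absolute values at $x$ are at most twice its own. Tests with $|J|=1$ are balanced. So $\lambda g_t$ is a sum of at most $q$ balanced tests $\psi$, each with $|\psi(x)|\le2^q|\lambda g_tx|$. At the end of step $t$, this gives
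$$|\lambda g_t(\tilde x-x)|\le\tfrac12|\lambda g_tx|,$$
so $\tilde x$ yields the correct $o_t$. A decoder that knows $o_0,\dots,o_{t-1}$ knows $g_0,\dots,g_t$. It can therefore interpret the records up to time $t$, compute $\tilde x$ and recover $o_t$.

*There are few records.* Fix $\lambda$ and $J$, and let $z_t$ be the value of $\tilde x-x$ just before $(t,\lambda,J)$ is recorded. A recorded test that vanishes at $x$ is nonzero on its own $z_t$ and zero on all later ones. Such tests are linearly independent, so there are at most $D$ of them.

The other records occur at good times, and satisfy $|v_t(z_t)|>\delta$ and $|v_s(z_t)|\le\eta$ for $s<t$. By Lemma 8 with $W=X$, there are $O(T^{1-c^D})$ of them.

Each record has $T^{O(1)}$ possible values. Hence $\log N(T)=O(T^{1-c^D}\log T)$. ∎

## Appendix B. Proofs from Section 5

We use a standard consequence of Hoeffding's lemma. If $\mathcal F$ is a finite class of $[-1,1]$-valued functions, then
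$$\mathbb E\max_{f\in\mathcal F}\langle f,b_n-b\rangle\le\sqrt{2\log|\mathcal F|/n}.$$
Likewise, for $\mathcal W\subseteq\{\pm1\}^m$ and uniform $\theta\in\{\pm1\}^m$,
$$\mathbb E\max_{w\in\mathcal W}\frac1m\sum_j\theta_jw_j\le\sqrt{2\log|\mathcal W|/m}.$$

**Proof of Lemma 1.** Fix the initial agent state. Let $\omega$ collect the branch indices of the environment and the random seeds driving $\delta_A$ and the strategy. These are independent of the initial environment state. Given $\sigma$ and $\omega$, the agent state, action, reward and affine map at time $t$ are functions of $o_0,\dots,o_t$. So the run follows a probe, and its reward at time $t-1$ is constant on that probe's $t$-cells.

*Particles.* Over all probes there are at most $K^t$ possible $t$-cells, where $K=|\Sigma|3^{|\Lambda|}$. Let $\mathcal F_t$ consist of the functions that take a constant value $\pm1$ on each $t$-cell of some probe. This class is closed under negation, and $|\mathcal F_t|\le(2K^t+1)^{N(t)}$.

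The expected reward at time $t-1$, as a function of the initial state, lies in the convex hull of $\mathcal F_t$. This gives (1). The terms with $t>T$ total at most $2H\beta^T\le\varepsilon/4$, and the bound on $\mathrm{Par}$ follows.

*Regions.* Let $\Gamma$ consist of the expected $T$-step returns of the finitely many deterministic $T$-step strategies. It approximates $V^\star$ within $H\beta^T\le\varepsilon/8$. Each $\alpha\in\Gamma$ equals $\mathbb E_\omega f_\omega$, where $|f_\omega|\le H$ and $f_\omega$ is constant on the $T$-cells of a probe. All these functions are constant on the faces of $\Lambda B_T$. This proves the first bound on $\mathrm{Reg}$.

There are $e^{O(T)}$ such faces. By Hoeffding's inequality and a union bound, some average of $M=O(H^2T/\varepsilon^2)$ functions $f_\omega$ is within $\varepsilon/2$ of $\alpha$ everywhere. Each probe evaluates at most $|\Lambda|TN(T)$ affine functions of the initial state. So the average is constant on at most $(2M|\Lambda|TN(T)+1)^d$ faces. Replacing each $\alpha$ by such an average proves the second bound. ∎

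**Proof of Lemma 2.** Take a probe with $N(T)$ cells. At least $m=\lceil N(T)/3^{|\Lambda|}\rceil$ of them share the initial percept. Choose points $x_1,\dots,x_m$ in distinct such cells. The agent can identify $j$ and then guess, with discount at least $\beta^T$. For every strategy,
$$|\alpha_\sigma|\le1,\qquad\alpha_\sigma(x,1)=-\alpha_\sigma(x,-1).\tag{5}$$

*Particles.* Let $b$ be uniform on the $2m$ states $(x_j,\pm1)$. Then $V^\star(b)=0$ by (5). Under $b_n$, guessing the majority label at each $x_j$ earns at least $\beta^T$ times the fraction of particles that are alone at their point. For $n\le m/2$ this gives
$$\mathbb EV^\star(b_n)\ge\beta^T(1-n/m)\ge2\varepsilon .$$
Hence $\mathrm{Par}\ge m/2$.

*Algorithms.* For $\theta\in\{\pm1\}^m$, let $b^\theta$ be uniform on the states $(x_j,\theta_j)$. Then $V^\star(b^\theta)\ge\beta^T\ge4\varepsilon$. Choose $\theta$ uniformly. Labels at unsampled points are independent of the algorithm's output, so by (5) its expected value is at most $n/m$. Thus $n\ge3\varepsilon m$.

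*Regions.* Let $\Gamma$ and $R$ be as in Definition 2, and let $\alpha\in\Gamma$. Beliefs supported on $\{x\}\times\{\pm1\}$ give
$$\alpha(x,u)\le1+\varepsilon,\qquad\alpha(x,1)+\alpha(x,-1)\le2\varepsilon .$$
So $\alpha'=\max(\alpha-\varepsilon,-1)$ has values in $[-1,1]$, and $\alpha'(x,1)+\alpha'(x,-1)\le0$. The function
$$f_\alpha(x)=\tfrac12\big(\alpha'(x,1)-\alpha'(x,-1)\big)$$
therefore satisfies $|f_\alpha|\le1$ and $uf_\alpha(x)\ge\alpha(x,u)-\varepsilon$. Accuracy at $b^\theta$ now gives
$$\max_{\alpha\in\Gamma}\frac1m\sum_j\theta_jf_\alpha(x_j)\ge2\varepsilon\qquad\text{for every }\theta.\tag{6}$$

The regions of $\alpha$ split the $2m$ points $(x_j,\pm1)\in\mathbb R^{d+1}$ into at most $R$ blocks with disjoint convex hulls. Such a partition is determined by the signs of one separating affine function for each pair of blocks. So there are at most $(4m+1)^{(d+2)R^2}$ partitions.

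Each partition splits the $x_j$ into at most $R^2$ sets on which $f_\alpha$ is constant. Assigning signs to these sets, we see that all vectors $(f_\alpha(x_j))_j$ lie in the convex hull of a set $\mathcal W\subseteq\{\pm1\}^m$ with $\log|\mathcal W|=O(R^2\log(2m))$. Averaging (6) over $\theta$ yields $2\varepsilon\le CR\sqrt{\log(2m)/m}$. ∎

## Appendix C. Proofs from Section 6

**Proof of Lemma 3.** *Item 1.* Let $M$ be a common denominator for the coefficients of $\Lambda$. Fix $\ell$ and put $\eta=1/(2M5^\ell)$. The members of $\Lambda B_\ell$ have constant terms in $2\eta\mathbb Z$. Each member of $\Lambda B_T$ has the form $u+r$, where $u$ is one of $O(T)$ linear functions and $|r|\le CT$.

Cut the plane by all functions $u+k\eta$ with $k\in\mathbb Z$ and $|k|\eta\le CT+1$. This gives $(T5^\ell)^{O(1)}$ faces. If $u+r$ and $u+r'$ both have nonconstant sign on one face, then $|r-r'|\le\eta$.

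Fix a face and the history before time $s$, which determines the product $g_s$ of the moves so far. The functions evaluated in the next $\ell$ steps belong to $\Lambda B_\ell g_s$ and have $O(\ell)$ linear parts. Two with the same linear part differ by an element of $2\eta\mathbb Z$. So only $O(\ell)$ of them have nonconstant sign on the face, and the history has $O(\ell^2)$ continuations. Hence
$$N(T)\le(T5^\ell)^{O(1)}(C\ell^2)^{\lceil T/\ell\rceil}.$$
Take $\ell=\lceil\sqrt{T\log T}\rceil$.

*Item 2.* Put $p=2+i$, so that $\zeta=p/\bar p$, and let $\mathcal L_k=\bar p^{-k}\mathbb Z[i]$. Since $p$ and $\bar p$ are coprime,
$$\mathcal L_k=\mathbb Z[i]+p\mathcal L_k=\mathbb Z[i]+\zeta\mathcal L_{k-1}.$$
In a decomposition $v=a+\zeta v'$ of this kind, we may shift $a$ by any element of $p\mathbb Z[i]$. That lattice has covering radius $\sqrt{5/2}<2$, so we can arrange $|v'|<2$.

Iterating, every $v\in\mathcal L_k$ with $|v|<2$ equals $\sum_{j=0}^k\zeta^ja_j$ with $a_j\in\mathbb Z[i]$. The $a_j$ and all partial sums have modulus below $4$. The car can add the $a_j$ in turn, turning by $\zeta^{-1}$ between them, and then turn back. This translates $z$ by $v$ in $O(k+1)$ steps. Starting from the unit square, it keeps $|z|<10$. The car then reads the sign of $\operatorname{Re}(z+v)$ and undoes the moves.

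The covering radius of $\mathcal L_k$ is below $5^{-k/2}$. So, for any subinterval of $[0,1]$ of length at least $3^{-j}$, we can place $-\operatorname{Re}v$ in its middle third with $k=O(j+1)$. After $j$ comparisons, taking $O(j^2)$ steps, $\operatorname{Re}z$ is confined to an interval of length at most $(2/3)^j$.

Within $\lfloor H/2\rfloor$ steps we reach $j=\Omega(\sqrt H)$, with discount at least $1/2$. As in Lemma 2, $V^\star(b)=0$ and
$$\mathbb EV^\star(b_n)\ge\tfrac12\big(1-n(2/3)^j\big).$$
This is at least $1/4$ for $n\le\frac12(3/2)^j$. ∎

## References

[1] R. Yan, G. Santos, G. Norman, D. Parker, M. Kwiatkowska, Point-based value iteration for POMDPs with neural perception mechanisms, arXiv:2306.17639.

[2] J. Porta, N. Vlassis, M. Spaan, P. Poupart, Point-based value iteration for continuous POMDPs, J. Mach. Learn. Res. 7 (2006).

[3] Z. Feng, R. Dearden, N. Meuleau, R. Washington, Dynamic programming for structured continuous Markov decision problems, UAI 2004.

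[4] J. Tits, Free subgroups in linear groups, J. Algebra 20 (1972).

[5] J. Milnor, Growth of finitely generated solvable groups, J. Differential Geom. 2 (1968).

[6] J. Wolf, Growth of finitely generated solvable groups and curvature of Riemannian manifolds, J. Differential Geom. 2 (1968).

[7] J.-P. Conze, Y. Guivarc'h, Remarques sur la distalité dans les espaces vectoriels, C. R. Acad. Sci. Paris 278 (1974).

[8] Y. Guivarc'h, Croissance polynomiale et périodes des fonctions harmoniques, Bull. Soc. Math. France 101 (1973).

[9] J. Jenkins, Growth of connected locally compact groups, J. Funct. Anal. 12 (1973).

[10] J. Buzzi, Piecewise isometries have zero topological entropy, Ergodic Theory Dynam. Systems 21 (2001).

[11] B. Kruglikov, M. Rypdal, Entropy via multiplicity, arXiv:math/0505019.

[12] D. Delchamps, Extracting state information from a quantized output record, Systems Control Lett. 13 (1989).

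[13] M. Lim, T. Becker, M. Kochenderfer, C. Tomlin, Z. Sunberg, Optimality guarantees for particle belief approximation of POMDPs, arXiv:2210.05015.

[14] M. Kearns, Y. Mansour, A. Ng, Approximate planning in large POMDPs via reusable trajectories, NIPS 1999.

[15] A. Ng, M. Jordan, PEGASUS: a policy search method for large MDPs and POMDPs, UAI 2000.

[16] S. Sonoda, Y. Hashimoto, I. Ishikawa, M. Ikeda, Why and when deep is better than shallow: implementation-agnostic state-transition model of deep learning, arXiv:2505.15064.

[17] R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in: Combinatorial Mathematics and its Applications, 1969.

[18] S. Ben-David, D. Pál, S. Shalev-Shwartz, Agnostic online learning, COLT 2009.

[19] D. Scheglov, Growth of periodic orbits and generalized diagonals for typical triangular billiards, J. Mod. Dyn. 7 (2013).
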